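# Certified Divergence Minimization for Totally Positive Mixtures: Linear Programs, Global Guarantees, and Robust Order Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a $K$-component mixture by minimum divergence is a nonconvex problem. We show that linear programming approximates its global minimum for every strictly totally positive one-parameter family, given on a finite grid of cells and parameter values. Up to an additive tolerance $\gamma$, the approximation factor is $O(K)$ for total variation and $O(K^4\log(1/\gamma))$ for the Hellinger, negative exponential and other bounded disparities. It depends on neither the family nor the grid. The fit uses at most $K$ pairs of adjacent grid points, which merge into $K$ components at the cost of the mesh. No separation, lower bound on the weights, or starting value is needed.

We then construct order selectors that, with prescribed confidence, do not overestimate when up to a given number of observations are replaced arbitrarily. One tolerates a fraction of outliers within $O(K^2)$ of the best possible. The other recovers the order at the information-theoretic threshold of each individual mixture, up to a factor $O(K^5\log^3 n)$ at fixed confidence, for every sample size $n$ and number of outliers. The results cover Poisson mixtures, and Poisson–Gamma, Poisson–lognormal and normal mixtures with a common known dispersion, in time polynomial in $n$ and a bound on the means. For the second selector, an unknown common dispersion in a compact interval costs a further factor $K\log n$.

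## 1 Introduction

Finite mixtures are a standard description of heterogeneous counts and measurements, and minimum divergence methods are a standard way to fit them when some observations are unreliable. The theory of these methods concerns the global minimizer of a divergence over mixtures with $K$ components. Their algorithms usually deliver a stationary point. The difference is most serious when $K$ is unknown, because a poor fit may mean either that $K$ is too small or that the algorithm has stalled.

Li and Vidyashankar (2025) unify many such algorithms in their divergence-minimization (DM) framework. They prove descent and, under a stability condition, local contraction. They select $K$ by a criterion, GDIC, which requires the global minimum at every order up to a fixed bound. Their principal examples are hierarchical count models, including the Poisson–lognormal model, which is not an exponential family and has no closed form.

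We show that total positivity alone makes the global problem tractable. This property is preserved under hierarchical composition. For one-parameter families that are approximated by a strictly totally positive matrix (Assumption (T) below), we obtain

(i) an exact dual formula for the $L^1$ distance from a mixture to order $K$ (Theorem 1);

(ii) polynomial-time fits of order $K$ whose divergence is within a factor $O(K)$ of the global minimum for $L^1$, and within $O(K^4)$ times a logarithm for bounded disparities (Theorems 2 and 3);

(iii) finite-sample order selectors that withstand adversarial outliers, with a lower bound that matches at every mixture up to powers of $K$ and $\log n$ (Theorems 4 and 5).

Mixtures whose components have different dispersions are not covered.

### 1.1 Background and literature review

Minimum disparity estimation goes back to Beran (1977) and Lindsay (1994). Cutler and Cordero-Braña (1996) developed it for mixtures, and Woo and Sriram (2006) for order selection. A recent preprint (arXiv:2612.34252) proves that population EM with free weights converges globally for univariate normal location mixtures. That result concerns the limit of the iteration. Our bounds hold after polynomially many operations and for arbitrary targets.

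Most computational guarantees concern normal mixtures. Li and Schmidt (2017) return $K$ components in time exponential in $K$. Liu, Li and Moitra (2022) achieve polynomial time and near-optimal robustness, but use more components by a polylogarithmic factor. They allow unequal variances, and conjecture that in that setting the problem is hard without extra components. Moment methods (Wu and Yang, 2020) return $K$ components when the means are bounded, and He and Cheng (2026) obtain sharp rates in polynomial time for fixed $K$ and radius. Spectral order selectors are analyzed by Dacunha-Castelle and Gassiat (1997) and, under separation conditions, by Liu and Zhang (2024) and Gassiat and Naulet (2026). We know of no earlier method for general totally positive families that retains the order and has both time and error polynomial in $K$.

Several of our tools have classical origins.

- Lindsay and Roeder (1997) use sign changes to diagnose the order of a mixture.
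- Lemma 2 is a discrete form of $L^1$ approximation at canonical points (Micchelli and Pinkus, 1978), and Lemma 3 produces a Markov–Krein principal representation (Karlin and Studden, 1966).
- Lemma 4 is related to Karlin's (1963) oscillation theorem and to the taut string (Davies and Kovac, 2004).
- Lemma 5 is a total sensitivity bound in the sense of Langberg and Schulman (2010).
- The clipping of our disparity follows Huber (1965), and the one-sided formulation of order selection follows Donoho (1988).
- Lemma 7 is a reverse data-processing inequality of the kind in Pensia, Jog and Loh (2024). Related Hellinger guarantees appear in Baraud and Birgé (2016) and Compton and Li (2026).

The new step is to combine Lemmas 2–5 so that the search over component locations becomes a sequence of linear programs.

Section 2 sets up the model and the algorithm, Section 3 establishes the global guarantees, and Section 4 treats unknown $K$. The longer proofs are in the Supplementary Material. Throughout, $\lesssim$ hides an absolute constant, and $C_0,\dots,C_4$ are sufficiently large absolute integers.

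## 2 An Algorithm for Totally Positive Mixtures

**Finite mixtures and total positivity.** Let $h(\cdot;\phi)$, with $\phi$ real, be densities on the integers or on the line. Let $\mathcal M_K$ be the set of their mixtures with at most $K$ components. A matrix is *strictly totally positive* (STP) if all its minors are positive.

**Assumption (T), at accuracy $\gamma$.** There are $M$ consecutive intervals (cells), parameter values $\phi_1,\dots,\phi_N$, and an $M\times N$ STP matrix $H$ whose columns $h_j$ sum to one. Identify a column with the density that spreads each entry uniformly over its cell. In $L^1$ distance, every $h(\cdot;\phi)$ is within $\gamma$ of a column, $h_j$ is within $\gamma$ of $h(\cdot;\phi_j)$, and adjacent columns are within $\gamma$ of each other.

Appendix A verifies (T) for the Poisson family, and for the Poisson–Gamma, Poisson–lognormal and normal families with fixed dispersion. If the means are at most $R$ in absolute value, $H$ can be taken rational, of size polynomial in $R$ and $1/\gamma$.

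The *order* of a subset of $\{1,\dots,N\}$ is the largest number of pairwise nonconsecutive elements it contains. The order of a vector $q\ge0$ is that of its support. Put
$$
\mathcal C=\{Hq:q\ge0\},\qquad \mathcal C_K=\{Hq:q\ge0,\ \operatorname{ord}(q)\le K\}.
$$
In Sections 2 and 3 we assume $K\ge1$ and $M,N>2K$.

Whenever $N\ge2K$, a set of order at most $K$ lies in a union of $K$ disjoint pairs $\{j,j+1\}$. This is clear if $N=2K$ or $K=0$. Otherwise use induction, taking the pair $\{1,2\}$ if $1$ belongs to the set and deleting $1$ if it does not.

Under (T), merging each pair moves a probability vector in $\mathcal C_K$ to a member of $\mathcal M_K$ within distance $2\gamma$. Conversely, every member of $\mathcal M_K$ is within $\gamma$ of a probability vector in $\mathcal C_K$.

**Sign changes.** A vector has $k$ *weak dips* if there are $2k-1$ increasing indices at which it is alternately $\le0$ and $\ge0$, starting with $\le0$. It has $k$ *strict dips* if these inequalities can be taken strict. We use the variation-diminishing property in the following form, proved in Appendix C.

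**Lemma 1.** *If $H$ is STP, $x\ne0$, and $Hx$ has $k$ weak dips, then $x$ has $k$ strict dips.*

The lemma also applies to $H^\top$. It has the consequence
$$
x\ne0,\quad \operatorname{ord}\{j:x_j<0\}\le K\quad\Longrightarrow\quad Hx\text{ does not have }K+1\text{ weak dips}. \tag{2.1}
$$

**Disparities.** For $a,b\ge0$ and $0<\kappa\le1$, let $\delta(a,b)=|a-b|/(a+b)$, with $\delta(0,0)=0$, and define
$$
\Delta_\kappa(a,b)=\max_{|s|\le\kappa}\{2s(a-b)-s^2(a+b)\}. \tag{2.2}
$$
For vectors or densities, sum or integrate this expression. Since $\Delta_1(a,b)=(a-b)^2/(a+b)$, the disparity $\Delta_1$ is equivalent to squared Hellinger distance. Smaller $\kappa$ clips the influence of each cell.

We write $\Delta$ when $\kappa$ is fixed. The function (2.2) is homogeneous and subadditive, so pooling cells cannot increase it. Moreover,
$$
|a-b|\min\{\kappa,\delta(a,b)\}\le\Delta(a,b)\le2|a-b|\min\{\kappa,\delta(a,b)\}, \tag{2.3}
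$$
$$
\Delta(a,c)\le20\{\Delta(a,b)+\Delta(b,c)\}. \tag{2.4}
$$

For $\tau>0$ put $L(\tau)=\lceil\log_2(2+1/\tau)\rceil$. Define $\Delta^\tau$ by restricting $s$ in (2.2) to $0$ and $\pm\kappa2^{-l}$, $0\le l\le L(\tau)$. Upper bounds on $\Delta^\tau$ can be written as linear constraints, and
$$
\Delta^\tau(a,b)\le\Delta(a,b)\le2\Delta^\tau(a,b)+2\tau\min(a,b). \tag{2.5}
$$
Appendix B verifies (2.3)–(2.5).

**Certificates.** A *$K$-certificate* is a vector $\sigma\in[-1,1]^M$ such that $H^\top\sigma\ge0$ and

> **(P)** there are no indices $i_0<\dots<i_{2K}$ with $\sigma_{i_l}<1$ for even $l$ and $\sigma_{i_l}>-1$ for odd $l$.

When the columns are probability vectors, $(1-\sigma)/2$ is a test of level $1/2$ under every component. Condition (P) says that it rejects on at most $K$ intervals and randomizes only at their endpoints.

### 2.1 The algorithm

Fix a column $c$ such that $[H,c]$ is STP. One can take $c_i=\Lambda^i$ with $\Lambda$ large, since each new minor is a polynomial in $\Lambda$ with positive leading coefficient. For rational $H$, a value of $\Lambda$ with polynomially many bits suffices.

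> **Algorithm 1.** Input: $f=Hq$ with $q\ge0$, and a tolerance $\eta\ge0$.
>
> 1. *Envelope.* For each $j$ compute
> $$w_j=\max\{(H^\top\sigma)_j:\ \sigma\in[-1,1]^M,\ H^\top\sigma\ge0,\ \langle\sigma,f\rangle\le\eta\}.$$
> 2. *Certificate.* Choose $\sigma\in[-1,1]^M$ to maximize $\langle c,\sigma\rangle$ subject to $0\le H^\top\sigma\le w$.
> 3. *Fit.* Return a vector $q'\ge0$ that maximizes $\langle\sigma,f-Hq'\rangle$ subject to
> $$(f-Hq')_i\ge0\ \text{ if }\sigma_i>-1,\qquad (f-Hq')_i\le0\ \text{ if }\sigma_i<1.$$

These are $N+2$ linear programs, and none of them involves $K$. The last one makes the residual as large as its prescribed sign pattern permits, which forces the fit to have low order.

## 3 Global Guarantees

### 3.1 Total variation

In this subsection $H$ is any STP matrix, with no normalization. Write $d_K(f)=\min_{f'\in\mathcal C_K}\|f-f'\|_1$.

**Lemma 2 (From a fit to a certificate).** *Let $\operatorname{ord}(q^*)\le K$. There is a $K$-certificate $\sigma^*$ such that $p^*=H^\top\sigma^*$ vanishes on the support of $q^*$. Moreover, there are vectors $u_1,\dots,u_N$ in a space of dimension $2K$ with $\|h_j-u_j\|_1=p_j^*$ for every $j$.*

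*Proof.* Let $J$ be a union of $K$ disjoint adjacent pairs containing the support, and let $U=\operatorname{span}\{h_j:j\in J\}$. Minimize $\|H\mathbf 1-u\|_1$ over $u\in U$. A basic optimal solution has a residual $e$ that vanishes on a set $Y$ of $2K$ rows. Duality gives $\sigma^*\in[-1,1]^M$, orthogonal to $U$, with $\langle\sigma^*,e\rangle=\|e\|_1$.

Let $t(i)$ be the number of elements of $Y$ below $i$. If $x\ne0$ is nonnegative off $J$ and $Hx$ vanishes on $Y$, then
$$
(-1)^{t(i)}(Hx)_i>0\qquad(i\notin Y). \tag{3.1}
$$
Otherwise the indices $Y\cup\{i\}$ would give $K+1$ weak dips, contrary to (2.1).

Since $N>2K$, the residual $e$ is of this form. Hence $\sigma_i^*=(-1)^{t(i)}$ off $Y$. Also, $\sigma^*_i<1$ implies $e_i\le0$, and $\sigma_i^*>-1$ implies $e_i\ge0$. So (2.1) gives (P).

Let $u_j\in U$ agree with $h_j$ on $Y$. For $j\notin J$, (3.1) applies to $h_j-u_j$ and gives
$$
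\|h_j-u_j\|_1=\langle\sigma^*,h_j-u_j\rangle=p_j^*.
$$
For $j\in J$ both sides are zero. In particular $p^*\ge0$. ∎

**Lemma 3 (From a certificate to a fit).** *If $\sigma$ is a $K$-certificate, Step 3 returns $q'$ with $\operatorname{ord}(q')\le K$ and $\|f-Hq'\|_1\le\langle\sigma,f\rangle$.*

*Proof.* The vector $q$ is feasible. Every feasible $q'$ satisfies
$$
\|f-Hq'\|_1=\langle\sigma,f-Hq'\rangle\le\langle\sigma,f\rangle,
$$
because $H^\top\sigma\ge0$. So an optimum exists and obeys the error bound.

Adding the signed Lagrange multipliers to $\sigma$ gives a vector $\sigma'$ such that $q'$ maximizes $\langle\sigma',f-Hq'\rangle$ over all $q'\ge0$. Here $\sigma_i'\ge1$ where $\sigma_i=1$, and $\sigma'_i\le-1$ where $\sigma_i=-1$. Thus (P) shows that $\sigma'$ does not have $K+1$ strict dips. Also $\sigma'\neq0$, because (P) and $M>2K$ force some $|\sigma_i|=1$.

The vector $H^\top\sigma'$ is nonnegative and vanishes on the support of $q'$. If that support had $K+1$ nonconsecutive elements, $H^\top\sigma'$ would have $K+1$ weak dips, contrary to Lemma 1. ∎

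**Theorem 1 (Dual formula).** *For every STP matrix $H$ and every $f\in\mathcal C$,*
$$
d_K(f)=\min\{\langle\sigma,f\rangle:\sigma\text{ is a }K\text{-certificate}\}.
$$

*Proof.* Lemma 3 shows that $d_K(f)\le\langle\sigma,f\rangle$ for every certificate. If $Hq^*$ attains $d_K(f)$, Lemma 2 gives $\langle\sigma^*,f\rangle=\langle\sigma^*,f-Hq^*\rangle\le d_K(f)$. ∎

The set of certificates is not convex. Nevertheless, one linear program finds a certificate below any given envelope, provided one exists.

**Lemma 4 (Finding a certificate).** *If some $K$-certificate $\sigma^*$ satisfies $H^\top\sigma^*\le w$, then every solution $\sigma$ of Step 2 is a $K$-certificate.*

*Proof.* Put $p=H^\top\sigma$ and $p^*=H^\top\sigma^*$. Duality provides $\nu\in\mathbb R^N$ such that $\sigma$ maximizes $\langle c-H\nu,\cdot\rangle$ over the whole cube, with
$$
\nu_j>0\Rightarrow p_j=w_j,\qquad \nu_j<0\Rightarrow p_j=0.
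$$

Suppose that $\sigma$ violates (P), so in particular $\sigma\ne\sigma^*$. Then $c-H\nu=[H,c](-\nu,1)$ has $K+1$ weak dips. By Lemma 1, $(-\nu,1)$ has $K+1$ strict dips. They end at a negative entry, so they do not use the last coordinate.

At these indices $p$ equals $w$ and $0$ alternately, starting with $w$. Since $0\le p^*\le w$, the vector $p^*-p=H^\top(\sigma^*-\sigma)$ has $K+1$ weak dips. By Lemma 1 again, $\sigma^*-\sigma$ has $K+1$ strict dips. At the corresponding indices we have, alternately, $\sigma^*_i<\sigma_i\le1$ and $\sigma_i^*>\sigma_i\ge-1$. This contradicts (P) for $\sigma^*$. ∎

It remains to show that the envelope is small on average, although each of its coordinates was maximized separately.

**Lemma 5 (Size of the envelope).** *If $d_K(f)\le\eta$, then $w\ge H^\top\sigma^*$ for some $K$-certificate $\sigma^*$, and $\langle w,q\rangle\le(4K+1)\eta$.*

*Proof.* Apply Lemma 2 to an optimal $q^*$. Then $\langle p^*,q\rangle=\langle\sigma^*,f\rangle\le\eta$. So $\sigma^*$ is feasible in Step 1, and $w\ge p^*$.

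Let $\sigma^j$ attain $w_j$, and define the $N\times N$ matrices
$$
B_{jl}=\langle\sigma^j,h_l\rangle q_l,\qquad B'_{jl}=\langle\sigma^j,u_l\rangle q_l.
$$
The matrix $B$ is nonnegative with row sums at most $\eta$, and $|B_{jl}-B'_{jl}|\le p_l^*q_l$. Hence the absolute row sums of $B'$, and therefore the moduli of its eigenvalues, are at most $2\eta$. Since $B'$ has rank at most $2K$,
$$
\langle w,q\rangle=\operatorname{tr}B\le\operatorname{tr}B'+\langle p^*,q\rangle\le4K\eta+\eta.\qquad∎
$$

**Theorem 2 (Global guarantee in $L^1$).** *Let $H$ be STP and $f=Hq$ with $q\ge0$. If $d_K(f)\le\eta$, Algorithm 1 returns $q'$ with*
$$
\operatorname{ord}(q')\le K,\qquad\|f-Hq'\|_1\le(4K+1)\eta.
$$
*For rational input it runs in polynomial time.*

*Proof.* By Lemmas 5 and 4, $\sigma$ is a $K$-certificate. It satisfies $\langle\sigma,f\rangle\le\langle w,q\rangle\le(4K+1)\eta$. Now apply Lemma 3. ∎

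**Remark (Certification and arbitrary targets).** Both conclusions can be checked from the output, and the failure of either proves that $d_K(f)>\eta$. If $g$ is an arbitrary vector with $d_K(g)\le\eta$, first project it onto $\mathcal C$ in $L^1$, and then use the tolerance $2\eta$. The result is within $(8K+3)\eta$ of $g$. When $d_K(g)$ is unknown, try dyadic values of $\eta$.

### 3.2 Bounded disparities

We reduce a disparity to a weighted $L^1$ distance. This is possible because positive row weights preserve total positivity. From now on the columns of $H$ sum to one. Normalizing the zero vector means returning any column.

> **Algorithm 2.** Input: a probability vector $g$, an order $K$, and $\kappa\in(0,1]$, $\tau>0$.
>
> 1. Find a probability vector $f\in\mathcal C$ with $\Delta^\tau(g,f)\le\tau$. Stop if there is none.
> 2. Let $a_i$ and $b_i$ be the minimum and maximum of $f'_i$ over
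> $$\mathcal N=\{f'\in\mathcal C:\Delta^\tau(f',f)\le100\tau\}.$$
> Set $m_i=\min\{\kappa,\delta(a_i,b_i)\}$.
> 3. Apply Algorithm 1 to $\operatorname{diag}(m)H$ and $\operatorname{diag}(m)f$, with $\eta=C_0K\tau\lceil\sqrt{L(\tau)}\rceil$. Return $Hq'$, normalized to have sum one.

The set $\mathcal N$ is bounded and contains $(1+t)f$ for small $t>0$. Hence the weights are well defined and positive.

**Theorem 3 (Global guarantee for $\Delta_\kappa$).** *Let $H$ be STP with unit column sums. Suppose that $\Delta_\kappa(g,f_0)\le\tau$ for some probability vector $f_0\in\mathcal C_K$. Then Algorithm 2 returns a probability vector $\hat f=H\hat q$ with $\operatorname{ord}(\hat q)\le K$ and*
$$
\Delta_\kappa(g,\hat f)\le C_1K^4\tau L(\tau). \tag{3.2}
$$
*It solves $O(M+N)$ linear programs and runs in polynomial time for rational input.*

The proof is in Appendix B.

Consider now the DM objective $D_G(g,f)=\sum_if_iG(g_i/f_i-1)$. Assume that $G$ is convex, with
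$$
G(0)=G'(0)=0,\qquad G''(0)=1,\qquad G(-1)+\lim_{t\to\infty}G(t)/t<\infty.
$$
These are conditions (A0) and (C2) of Li and Vidyashankar (2025). They hold for the Hellinger, negative exponential and variant negative exponential divergences.

**Corollary 1 (The DM objective).** *For $H$ as in Theorem 3, such a generator $G$, any probability vector $g$, and $0<\gamma<1$, Algorithm 2 can be run $O(L(\gamma))$ times to obtain a probability vector $\hat f\in\mathcal C_K$ with*
$$
D_G(g,\hat f)\le C_GK^4L(\gamma)\Big\{\min_{f\in\mathcal C_K,\ \sum_i f_i=1}D_G(g,f)+\gamma\Big\}.
$$
*The constant $C_G$ depends only on $G$.*

*Proof.* The ratio of $G(t)$ to $t^2/(2+t)$ is bounded away from zero and infinity on $[-1,\infty)$. Thus $D_G$ is equivalent to $\Delta_1$. Run Algorithm 2 with $\kappa=1$ and each dyadic $\tau\in[\gamma,2]$. Among the outputs of order at most $K$, keep the closest to $g$ in $\Delta_1$. ∎

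Taking $g$ to be the empirical distribution brackets the fit term of GDIC at every order.

## 4 Extension when $K$ is Unknown

Draw $n\ge2$ independent observations from $f_0\in\mathcal M_{K_0}$. An adversary, who sees the sample and may randomize, replaces at most $r$ of them. Let $g_n$ be the resulting empirical distribution. The bound $r$ and a level $\alpha\in(0,1/2]$ are given.

Call a selector *valid* if $\mathbb P(\hat K>K_0)\le\alpha$ for every $K_0$, every $f_0\in\mathcal M_{K_0}$, and every adversary.

Assume (T) with $\gamma=1/n$ and $M,N>2n$. Both of our selectors have the following form.

1. Find a probability vector $\tilde f\in\mathcal C$ that is close to $g_n$ on every union $I$ of consecutive cells.
2. For $K=1,\dots,n$, try to fit $\tilde f$ at order $K$. Accept $K$ if the output satisfies the order and error bounds of the relevant theorem of Section 3.
3. Let $\hat K$ be the first accepted order. Let $\hat f\in\mathcal M_{\hat K}$ be its fit, normalized and with pairs merged.

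If Step 1 is infeasible or no order is accepted, return $\hat K=n$ and any single component. For rational $H$, the running time is polynomial in $n$ and the size of the input.

### 4.1 Breakdown analysis

Put
$$
\rho=\frac{r+1}n+\sqrt{\frac{2\log(2/\alpha)}n}.
$$
The *first selector* imposes $|\tilde f(I)-g_n(I)|\le\rho$ and uses Algorithm 1 with $\eta=4K\rho$.

**Theorem 4.** *Under (T), the first selector is valid. With probability at least $1-\alpha$,*
$$
\hat K\le K_0\qquad\text{and}\qquad\|\hat f-f_0\|_1\le50K_0^2\rho.
$$
*On that event, $\hat K=K_0$ whenever $d:=\inf_{f\in\mathcal M_{K_0-1}}\|f_0-f\|_1$ exceeds $50K_0^2\rho$.*

For large $n$, the order is therefore recovered under any given outlier fraction below $d/(50K_0^2)$. Theorem 5(b) shows that no valid selector succeeds at fractions much larger than $d$.

### 4.2 The detection threshold

Total variation does not describe the threshold when outliers are few. For example, a remote component with weight far below $n^{-1/2}$ can still be detected. The quantity that covers all regimes is
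$$
S(f_0)=n\inf_{f\in\mathcal M_{K_0-1}}\Delta_\kappa(f_0,f),\qquad\kappa=\frac1{r+1}.
$$

Put $\ell=\lceil\log(n/\alpha)\rceil$ and $\beta=C_2\ell/n$. With this $\kappa$, the *second selector* imposes $\Delta^\beta(\tilde f(I),g_n(I))\le\beta$ and uses Algorithm 2 with $\tau=C_3K\ell^2/n$.

**Theorem 5 (Threshold at every mixture).**

**(a)** *Under (T), the second selector is valid. With probability at least $1-\alpha$,*
$$
\hat K\le K_0\qquad\text{and}\qquad\Delta_\kappa(\hat f,f_0)\le C_4K_0^5\ell^3/n.
$$
*On that event, $\hat K=K_0$ whenever $S(f_0)>C_4K_0^5\ell^3$.*

**(b)** *Let $K_0\ge2$. Every valid selector $\tilde K$, whatever its running time, satisfies*
$$
\mathbb P(\tilde K\ge K_0)\le\alpha+3\sqrt{S(f_0)}
$$
*on uncontaminated samples from $f_0$. This part does not require (T).*

When $r=0$, $S(f_0)$ is equivalent to $n$ times the squared Hellinger distance to the lower orders. In general, (2.3) gives $S(f_0)\le2nd/(r+1)$, which yields the converse mentioned after Theorem 4. All constants are absolute, so $K_0$, the weights and the component parameters may vary with $n$.

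**Corollary 2 (Unknown common dispersion).** *Consider Poisson–Gamma, Poisson–lognormal or normal mixtures with means bounded by $R$. Suppose the components share an unknown dispersion (gamma shape, latent variance, or variance) in a fixed compact subinterval of $(0,\infty)$. Let $\mathcal M_K$ include all these dispersions. Then a selector running in time polynomial in $n$ and $R$ satisfies Theorem 5(a), with $O(K_0^6\ell^4)$ in place of $C_4K_0^5\ell^3$.*

The proofs for this section are in Appendix B.

## 5 Concluding Remarks

In a totally positive family, the distance to order $K$ has an exact description by tests that reject on $K$ intervals. Linear programming finds a nearly optimal test and converts it into a fit of order $K$. This gives global guarantees for bounded disparities, and order selectors whose requirements are necessary up to powers of $K$ and $\log n$.

**Future work.** We do not know whether the factor $O(K)$ in Theorem 2 can be made constant, and we have not optimized the exponents in Theorem 5. Component-specific dispersions fall outside our argument. Finally, the running times refer to exact rational arithmetic. Totally positive matrices are often ill-conditioned, and we have not studied floating-point implementations.

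---

# SUPPLEMENTARY MATERIAL

## A: Verification of Assumption (T)

Take $R\ge1$. The three count families can be written as $Y\mid W\sim\operatorname{Poisson}(\phi W)$, with $0<\phi\le R$ and $\mathbb EW=1$. Here $W$ is constant, gamma, or lognormal. Poisson coupling and Markov's inequality give
$$
\|h(\cdot;\phi)-h(\cdot;\phi')\|_1\le2|\phi-\phi'|,\qquad\mathbb P(Y\ge M)\le R/M.
$$
So $O(R/\gamma)$ parameter values and $O(R/\gamma)$ single-integer cells suffice.

For normal densities, use cells and a parameter mesh of width a small multiple of $\gamma$. Truncate at distance $O(\sqrt{\log(2/\gamma)})$ beyond $[-R,R]$, and evaluate at the cell midpoints.

The Poisson, Poisson–Gamma and normal matrices have entries
$$
a_ib_jt_j^{\,i},\qquad a_i,b_j>0,\quad0<t_1<\dots<t_N.
$$
They are scaled Vandermonde matrices and hence STP. In the Poisson–lognormal case, replace the integral over $\log(\phi W)$ by a truncated Riemann sum on an arithmetic grid of polynomial size, with at least $N$ points. The matrix becomes a product of two matrices of the displayed form. It is STP by the Cauchy–Binet formula.

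Round the numbers $a_i,b_j,t_j$ to rationals with polynomially many bits, keeping their positivity and the ordering of the $t_j$. Then normalize the columns. Both operations preserve strict total positivity. Taking each approximation error to be a small multiple of $\gamma$ gives (T). The grids can be enlarged so that $M,N>2n$. The construction is uniform over dispersions in a compact subinterval of $(0,\infty)$.

## B: Proofs

### Proof of (2.3)–(2.5)

The maximum in (2.2) is attained at $|s|=\min(\kappa,\delta)$, which gives (2.3).

For (2.4), assume by symmetry that $|a-b|\ge|b-c|$. Then $|a-c|\le2|a-b|$. If $c\ge b/2$, then $\delta(a,c)\le4\delta(a,b)$. If $c<b/2$, then $|a-b|\ge b/2$, so $\delta(a,b)\ge1/5$. In both cases $\delta(a,c)\le5\delta(a,b)$, and (2.3) gives the claim.

For (2.5), suppose first that $\delta\ge\kappa2^{-L(\tau)}$. An allowed $s$ then lies between the maximizer and half of it, and by concavity it attains at least half the maximum. Otherwise $\delta<\min(\kappa,\tau,1/2)$, so $\Delta=|a-b|\delta\le2\tau\min(a,b)$. ∎

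### Proof of Theorem 3

Step 1 is feasible because $f_0$ satisfies its constraint. By (2.5) and (2.4),
$$
\Delta(g,f)\le4\tau,\qquad\Delta(f,f_0)\le100\tau.
$$
Thus $f,f_0\in\mathcal N$. The same inequalities give $\Delta(f',f_0)\lesssim\tau$ for every $f'\in\mathcal N$. Write $L=L(\tau)$.

**Lemma 6 (Size of the weights).** $\ \sum_im_i|f_i-f_{0,i}|\lesssim K\tau\sqrt L$.

*Proof.* Let $\Psi=\{f'/f_0-1:f'\in\mathcal N\}$. For $\psi=f'/f_0-1$ we have $\delta(f'_i,f_{0,i})\ge\min(|\psi_i|,1)/3$. By (2.3),
$$
\sum_if_{0,i}\min(\kappa,|\psi_i|)^2\le3\Delta(f',f_0)\le v, \tag{B.1}
$$
where $v$ is an absolute multiple of $\tau$.

*Step 1: a tail bound.* Fix $0<s\le\kappa$. Let $E$ be the set of cells $i$ at which $|\psi_i|\ge s$ for some $\psi\in\Psi$. Put $T=8(K+1)$ and $\mu=16Tv/s^2$. We claim that
$$
f_0(E)<2T\mu\lesssim K^2\tau/s^2. \tag{B.2}
$$

Suppose not. By (B.1), each cell in $E$ has mass at most $v/s^2\le\mu$. We can therefore cut successive groups $E_1<\dots<E_T$ from $E$, each with mass in $[\mu,2\mu]$. Let $y_l=\min E_l$, and choose $\psi^l\in\Psi$ with $|\psi^l_{y_l}|\ge s$.

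Let $\psi$ be the sum of a uniformly random subset of $\psi^1,\dots,\psi^T$. Conditioning on all choices except the $l$th shows that $|\psi_{y_l}|\ge s/2$ with probability at least $1/2$. Fix a subset for which this holds for at least $T/2$ indices $l$.

The function $\min(\kappa,|\cdot|)$ is subadditive. Minkowski's inequality and (B.1) therefore give $\sum_if_{0,i}\min(\kappa,|\psi_i|)^2\le T^2v$, and hence
$$
f_0(|\psi|\ge s/2)\le4T^2v/s^2=T\mu/4.
$$
At most $T/4$ groups can lie entirely in $\{|\psi|\ge s/2\}$. So at least $T/4=2(K+1)$ groups begin with a cell where $|\psi|\ge s/2$ and contain a later cell where $|\psi|<s/2$. In $K+1$ of these groups the initial values have the same sign.

It follows that one of $\psi-s/2$ and $\psi+s/2$ is nonzero and has $K+1$ weak dips. Write $f_0=Hq_0$ with $\operatorname{ord}(q_0)\le K$. Multiplying that vector coordinatewise by $f_0$ gives $H(q''-aq_0)$, for some $q''\ge0$ and real $a$. This contradicts (2.1) and proves (B.2).

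*Step 2: integration.* Since $a_i\le f_{0,i}\le b_i$,
$$
m_i\le(b_i-a_i)/f_{0,i}\le2\max_{\psi\in\Psi}|\psi_i|.
$$
Together with $m_i\le\kappa$, (B.2) gives $f_0(m>t)\lesssim K^2\tau/t^2$ for all $t>0$. Thus
$$
\sum_if_{0,i}m_i^2\lesssim\int_0^1\min(t,K^2\tau/t)\,dt\lesssim K^2\tau L.
$$

By (2.3), the cells with $\delta(f_i,f_{0,i})\ge\kappa/2$ contribute at most $2\Delta(f,f_0)$ to the sum in the lemma. On the other cells $f_i\le3f_{0,i}$, so
$$
\Delta(f_i,f_{0,i})\ge\frac{(f_i-f_{0,i})^2}{4f_{0,i}}.
$$
Cauchy–Schwarz bounds their contribution by $\{4\Delta(f,f_0)\sum_if_{0,i}m_i^2\}^{1/2}\lesssim K\tau\sqrt L$. ∎

Choose $C_0$ from Lemma 6. Theorem 2, applied to the weighted matrix, gives $f'=Hq'$ with $\operatorname{ord}(q')\le K$ and
$$
\sum_im_i|f_i'-f_i|\lesssim K^2\tau\sqrt L.
$$

We claim that $\Delta(f',f)\lesssim K^4\tau L$. This is clear if $\Delta(f',f)\le100\tau$. Otherwise choose $t\in(0,1)$ such that $f^t=f+t(f'-f)$ satisfies $\Delta(f^t,f)=100\tau$. Then $f^t\in\mathcal N$, so $\min\{\kappa,\delta(f_i^t,f_i)\}\le m_i$. By (2.3),
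$$
100\tau\le2t\sum_im_i|f_i'-f_i|,\qquad\text{so}\qquad t^{-1}\lesssim K^2\sqrt L.
$$
Since $\delta(f_i^t,f_i)\ge t\,\delta(f_i',f_i)/2$, (2.3) also gives $\Delta(f',f)\le4t^{-2}\Delta(f^t,f)$. This proves the claim.

Finally, let $z=\sum_if_i'$. If $z>0$, homogeneity and subadditivity give
$$
\Delta(f'/z,f')=\Delta(1,z)\le\Delta(f,f').
$$
If $z=0$, every column satisfies $\Delta(f,h_j)\le4\kappa\le4\Delta(f,f')$. In both cases (2.4) yields (3.2).

The linear programs are arranged in a bounded number of stages, and basic solutions have polynomial bit length. This gives the running time. ∎

### Proof of Theorem 4

If $K_0>n$ the assertions are trivial, so assume $K_0\le n$. Let $\bar f_0\in\mathcal C_{K_0}$ be a probability vector within $1/n$ of $f_0$. By (R1) in Appendix C, with probability at least $1-\alpha$ we have $|g_n(I)-\bar f_0(I)|\le\rho$ for every $I$.

On this event $\tilde f$ exists, and $|\tilde f(I)-\bar f_0(I)|\le2\rho$. By (2.1), the set $\{\tilde f<\bar f_0\}$ consists of at most $K_0$ intervals. Hence $\|\tilde f-\bar f_0\|_1\le4K_0\rho$. By Theorem 2 the order $K_0$ passes the acceptance test, so $\hat K\le K_0$.

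Normalization at most doubles the error of the accepted fit. Adding the discretization errors gives
$$
\|\hat f-f_0\|_1\le8K_0(4K_0+1)\rho+4K_0\rho+3/n\le47K_0^2\rho.
$$
The constant $50$ leaves room to round $\rho$ up to a rational. If $\hat K<K_0$, then $\hat f\in\mathcal M_{K_0-1}$, so $d\le50K_0^2\rho$. ∎

### Proof of Theorem 5

**Lemma 7 (From intervals to densities).** *Let $f,f'$ be probability densities. Suppose that, for every $a>0$, each of $\{f>af'\}$ and $\{f<af'\}$ is a union of at most $k$ intervals. If $\Delta(f(I),f'(I))\le b$ for every interval $I$, where $b>0$, then $\Delta(f,f')\lesssim kbL(b)$.*

*Proof.* For $0<s<\kappa$ let $A=\{f-f'>s(f+f')\}$. Summing (2.2) over the intervals of $A$ gives
$$
kb\ge2s(f-f')(A)-s^2(f+f')(A)\ge s(f-f')(A).
$$
The same holds with $f$ and $f'$ exchanged. Thus $\int_{\delta(f,f')>s}|f-f'|\le\min(2,2kb/s)$. By (2.3),
$$
\Delta(f,f')\le2\int_0^\kappa\min(2,2kb/s)\,ds\lesssim kbL(b).\qquad∎
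$$

*Proof of (a).* Again assume $K_0\le n$. Let $\bar f_0\in\mathcal C_{K_0}$ be a probability vector within $2/n$ of $f_0$. Let $P_n$ be the empirical distribution before replacement.

By (R2), with probability at least $1-\alpha$ we have $\Delta(P_n(I),f_0(I))\lesssim\ell/n$ for all intervals $I$. Also, by (2.3),
$$
\Delta(g_n(I),P_n(I))\le2\kappa r/n\le2/n.
$$
For large enough $C_2$, (2.4) shows that $\bar f_0$ is feasible in Step 1. By (2.5) and (2.4), the chosen $\tilde f$ then satisfies $\Delta(\tilde f(I),\bar f_0(I))\lesssim\ell/n$ for all unions $I$ of consecutive cells.

By (2.1), Lemma 7 applies to these two vectors with $k=K_0+1$. Thus, for large enough $C_3$,
$$
\Delta(\tilde f,\bar f_0)\le C_3K_0\ell^2/n.
$$
Theorem 3 shows that $K_0$ passes the acceptance test, so $\hat K\le K_0$.

The accepted fit satisfies (3.2), and merging its pairs costs $O(1/n)$. By (2.4), $\Delta(\hat f,f_0)\lesssim K_0^5\ell^3/n$. If $\hat K<K_0$, then $S(f_0)\le n\Delta(\hat f,f_0)$, which gives the last assertion.

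*Proof of (b).* We may assume $S(f_0)<1$. Fix $s\in(S(f_0),1)$ and choose $f_1\in\mathcal M_{K_0-1}$ with $\Delta(f_0,f_1)\le s/n$. Let $f_2$ equal $f_0$ where $\delta(f_0,f_1)>\kappa$, and $f_1$ elsewhere. By (2.3),
$$
\|f_2-f_1\|_1\le s(r+1)/n,\qquad\|\sqrt{f_2}-\sqrt{f_0}\|_2^2\le s/n.
$$
In particular $f_2\ne0$. Its normalization $\bar f_2$ satisfies
$$
\operatorname{TV}(\bar f_2,f_1)\le s(r+1)/n,\qquad\|\sqrt{\bar f_2}-\sqrt{f_0}\|_2^2\le4s/n.
$$

Couple samples from $f_1$ and $\bar f_2$ maximally in each coordinate. By Markov's inequality, they differ in more than $r$ places with probability at most $s$. Outside that event, an adversary can turn the first sample into the second. Validity at $f_1$ therefore gives
$$
\mathbb P_{\bar f_2}(\tilde K\ge K_0)\le\alpha+s.
$$
The Hellinger bound shows that the $n$-fold products of $\bar f_2$ and $f_0$ are within $2\sqrt s$ in total variation. So $\mathbb P_{f_0}(\tilde K\ge K_0)\le\alpha+3\sqrt s$. Let $s\downarrow S(f_0)$. ∎

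### Proof of Corollary 2

In these families the component density is Lipschitz in the dispersion, in $L^1$ and uniformly in the mean. So a grid of $O(n)$ dispersions has accuracy $1/n$. Run the second selector at each grid value, and keep an accepted fit of smallest order, using the same default if there is none.

Assume $K_0\le n$, and work on the event from (R2). The proof of Theorem 5(a) applies at the grid dispersion nearest the truth. Hence $\hat K\le K_0$.

Let $\tilde f$ and $\hat f$ come from the winning run. Then $\Delta(\hat f,\tilde f)\lesssim K_0^5\ell^3/n$, and $\Delta(\tilde f(I),f_0(I))\lesssim\ell/n$ on unions of consecutive cells. In the constructions of Appendix A, any interval differs from such a union, possibly empty, by a set of mass $O(1/n)$ under every component. Subadditivity and (2.4) give
$$
\Delta(\hat f(I),f_0(I))\lesssim K_0^5\ell^3/n\qquad\text{for every interval }I.
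$$

Of any two dispersions, one has components that are mixtures of the components of the other, with unrestricted means. For the normal and Poisson–lognormal families this follows from normal convolution. For Poisson–Gamma it follows because, for $a'<a$, a gamma variable of shape $a'$ is the product of independent $\operatorname{Beta}(a',a-a')$ and $\operatorname{Gamma}(a)$ variables.

Consequently, for every $t>0$, the function $\hat f-tf_0$ is a signed mixture of a single totally positive kernel. Either the positive or the negative part of its mixing measure has at most $K_0$ atoms. By (R3) it has at most $2K_0$ sign changes.

Each strict level set of $\hat f/f_0$ therefore consists of at most $K_0+1$ intervals, since otherwise a slight change of the level would give too many sign changes. Lemma 7 now yields $\Delta(\hat f,f_0)\lesssim K_0^6\ell^4/n$. ∎

## C: Reference Results Used in the Proofs

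*Proof of Lemma 1.* This is classical (Karlin, 1968), but we include the argument because the orientation matters. Split the coordinates of $x$ into $t$ consecutive groups, each containing a nonzero entry, so that the nonzero entries of successive groups have alternating signs $\epsilon_1,\dots,\epsilon_t$.

Suppose that $x$ does not have $k$ strict dips. Then either $t<2k-1$, or $t=2k-1$ and $\epsilon_1=1$. In both cases we can choose $i_1<\dots<i_t$ among the indices of the weak dips so that $v_l=(Hx)_{i_l}$ satisfies $\epsilon_lv_l\le0$.

Let $B_{ll'}=\sum_{j\in\text{group }l'}H_{i_lj}|x_j|$. This matrix is STP by multilinearity, and $B\epsilon=v$. Its inverse has checkerboard signs, so
$$
1=\epsilon_1\sum_l(B^{-1})_{1l}v_l\le0,
$$
a contradiction. ∎

We use linear programming duality, the existence of basic optimal solutions, and polynomial-time solvability (Schrijver, 1986). We also use the following results, in which $P_n$ is the empirical distribution of $n$ independent draws from a law $P$ on the line.

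**(R1)** (Massart, 1990.) With probability at least $1-\alpha$, every interval $I$ satisfies $|P_n(I)-P(I)|\le\sqrt{2\log(2/\alpha)/n}$.

**(R2)** (Relative Vapnik–Chervonenkis inequalities; Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1.) With probability at least $1-\alpha$, every interval $I$ satisfies
$$
\Delta_1(P_n(I),P(I))\le\frac4n\log\frac{8(2n+1)^2}\alpha.
$$

**(R3)** (Karlin, 1968.) Compositions of totally positive kernels are totally positive. Integrating such a kernel against a signed measure does not increase the number of sign changes.
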